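# A K-Theoretic Obstruction to the Continuous Choice of Pareto $H$-Efficient Points in Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Summary:** We ask whether an efficient point, or at least an $H$-efficient point in the sense of Németh, can be chosen from every bounded closed convex set in a norm continuous way, the sets carrying the Hausdorff metric. For the coordinatewise order of $\ell_p$, $1<p<\infty$, this fails badly: for every $\varepsilon\in(0,1)$, every continuous rule picks from some subset of the unit ball a point which can be improved by $1-\varepsilon$ in a single coordinate. We deduce two characterizations for a closed cone $K$ in a subspace of a uniformly convex space with an unconditional basis, such as $L_p[0,1]$. If $H+K$ is bounded away from $0$, a continuous $H$-efficient choice exists exactly when some positive functional is bounded away from $0$ on each bounded part of $H+K$. A continuous efficient choice exists exactly when $K$ has a bounded base. The obstruction is a class in complex K-theory.

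**AMS 2020 Subject Classification:** Primary: 90C29; Secondary: 46B40, 54C65, 55N15

**Key words:** Cone orderings, $H$-efficient points, continuous selections, scalarization, Adams map.

## 0. Introduction

Németh [14] introduced $H$-efficiency as a notion intermediate between efficiency and efficiency up to a fixed positive vector. He showed that the existence of such points in all lower bounded sets characterizes familiar classes of cones, and he took up the existence problem for a fixed $H$. An existence theorem leaves open whether the point can be found by a stable procedure. We study the weakest form of stability, namely continuous dependence of the chosen point on the set. No formula is prescribed for the choice, and it need not be computable.

The stability of efficient points and the topology of efficient sets have a large literature (see e.g. [15], [10], [19], [4]). Its positive results in infinite dimensions typically assume compactness, a bounded base of the cone, or a related condition. The usual cones of $\ell_p$ and $L_p[0,1]$, $1<p<\infty$, have no bounded base. Daniilidis, De Bernardi and Miglierina [7] showed that a weakly compact convex set in $\ell_2$ can have an isolated efficient point which no strictly positive functional supports. Such an example concerns one efficient point, and does not prevent a rule from choosing another.

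Our main result, Theorem 6.1, defeats all continuous rules at once, even if they are only required to be approximately efficient. It does so in $\ell_p$ with its usual cone, on one compact family of convex sets. It follows that in the spaces named in the summary, and for $H+K$ bounded away from $0$, a continuous $H$-efficient choice exists only when approximate minimization of a linear functional already provides one (Theorem 7.4). It also follows that in these spaces a bounded base is necessary for a continuous efficient choice (Theorem 8.1).

The starting point is the contrast in [14, Corollary 5.2 and Example 5.4] between convex combinations of bounded and of unbounded length. We construct sets in which a vector of large norm must be concentrated, at every scale of the parameter space, on a bounded number of clusters. Passing from one scale to the next, we follow one cluster continuously. If a long product of K-theory classes was nonzero before this step, one of its factors survives the step. Adams' periodicity map [1] turns this factor into a long product again. The process never stops, although it must stop for a selection with finitely many nonzero coordinates.

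The use of iterated Adams maps in an inverse limit is borrowed from Taylor's counterexample in shape theory [17]; K-theory plays a related part in [8]. Lemma 4.2 is an elementary instance of the nilpotence phenomena studied in [11]. Failures of other selection theorems over infinite-dimensional spaces are known, see [18].

Section 1 fixes the terms, and Section 2 collects the positive results, which are routine. Sections 3 and 4 contain the topological tools, and Section 5 two lemmas on clusters. The construction is carried out in Section 6. Section 7 treats a fixed $H$, and Section 8 treats efficient points.

## 1. Basic Terminology

Throughout, $Y$ is a real Banach space and $K\ne\{0\}$ is a closed convex cone in $Y$ with $K\cap(-K)=\{0\}$. The cone of continuous functionals which are nonnegative on $K$ is denoted by $K^*$. For each $k\in K\setminus\{0\}$ some $f\in K^*$ has $f(k)>0$. The cone $K$ has a *bounded base* if some $f\in K^*$ satisfies $f(k)\ge\|k\|$ on $K$.

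A point $x\in M$ is *efficient* in $M$ if $(x-K)\cap M=\{x\}$. For a nonempty $H\subset K\setminus\{0\}$, it is *$H$-efficient* if $(x-H-K)\cap M=\emptyset$. Efficient points are $H$-efficient for every $H$. For $\varepsilon>0$ we put
$$H_\varepsilon=\{k\in K\mid \|k\|\ge\varepsilon\}.$$

Let $\mathcal B(Y)$ be the space of nonempty bounded closed convex subsets of $Y$ with the Hausdorff metric. If $Y$ is reflexive, each of these sets has efficient points [6]. A *choice function* on $\mathcal F\subset\mathcal B(Y)$ is a map $\sigma:\mathcal F\to Y$ with $\sigma(M)\in M$. It is called *efficient* (*$H$-efficient*) if every $\sigma(M)$ is so in $M$. Continuity refers to the norm of $Y$ unless stated otherwise. A *selection* of a map $F:T\to\mathcal B(Y)$ is a map $s$ with $s(t)\in F(t)$ for all $t$.

**Definition 1.1:** A *sequence space with an upper estimate* is a Banach space $E$ with a normalized 1-unconditional basis $(e_n)$ for which there are $p>1$ and $C\ge1$ such that
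$$\Big\|\sum x_i\Big\|\le C\Big(\sum\|x_i\|^p\Big)^{1/p}$$
for all finite families of disjointly supported vectors.

The spaces $\ell_p$, $1<p<\infty$, and $c_0$ are examples. We identify vectors and functionals with their coordinate sequences, order and multiply them coordinatewise, and write $1_A$ for the indicator of $A\subset\mathbb N$.

Suppose that $g\in E^*$, $\|g\|\le1$, and that $A_1,\dots,A_k$ are disjoint sets with $\|1_{A_i}g\|>\kappa$. Testing $g$ on a sum of unit vectors supported in these sets gives $k\kappa\le Ck^{1/p}$. Thus
$$k\le\nu(\kappa):=(C/\kappa)^{p/(p-1)}.\tag{1.1}$$

## 2. Choice Functions Obtained by Scalarization

**Proposition 2.1:** *Suppose that some $f\in K^*$ has a positive infimum on every bounded subset of $H+K$. Then there is a continuous $H$-efficient choice function on $\mathcal B(Y)$.*

**Proof:** Take a continuous function $c:[0,\infty)\to(0,\infty)$ such that $f(k)>c(\tau)$ whenever $k\in H+K$ and $\|k\|\le\tau$. The sets
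$$\{x\in M\mid f(x)<\inf f(M)+c(\operatorname{diam}M)\}$$
are nonempty and convex, and they depend lower semicontinuously on $M$. By Michael's theorem [13] their closures have a continuous selection $\sigma$. If $\sigma(M)-k\in M$ with $k\in H+K$, then $\|k\|\le\operatorname{diam}M$ and $f(k)\le c(\operatorname{diam}M)$, which is impossible. ■

The proposition applies in particular to every finite $H$.

**Proposition 2.2:** *If $Y$ is uniformly convex and $K$ has a bounded base, then there is a continuous efficient choice function on $\mathcal B(Y)$.*

**Proof:** Let $f(k)\ge\|k\|$ on $K$. Put $\rho(M)=\sup\{\|x\|\mid x\in M\}$, and let $\sigma(M)$ be the unique minimizer on $M$ of
$$u_M(x)=2(1+\rho(M))f(x)+\|x\|^2 .$$
If $x$ and $x-k$ lie in $M$ and $k\in K$, then $u_M(x)-u_M(x-k)\ge2\|k\|$. Hence $\sigma(M)$ is efficient.

If $M_n\to M$, choose $y_n\in M$ with $\|y_n-\sigma(M_n)\|\to0$. Then $(y_n)$ is a minimizing sequence for $u_M$ on $M$. It converges to $\sigma(M)$, because $\|\cdot\|^2$ is uniformly convex on bounded sets. ■

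**Remark 2.3:** If $Y$ is separable and reflexive, there is always an efficient choice function on $\mathcal B(Y)$ which is continuous into the *weak* topology. Take norm one functionals $f_n\in K^*$ which separate the points of $Y$, and let $\sigma(M)$ minimize on $M$ the function
$$u(x)=\sum_n2^{-n}\log\big(1+e^{f_n(x)}\big).$$
This function is Lipschitz, strictly convex, strictly increasing, and weakly continuous on bounded sets. If $M_n\to M$, every weak cluster point of $(\sigma(M_n))$ minimizes $u$ on $M$ and so equals $\sigma(M)$. If $M$ is compact, the convergence holds in norm. Thus in such spaces an obstruction must involve both noncompact sets and the norm topology.

## 3. Some Facts from K-Theory

For a compact Hausdorff space $X$ let $KU(X)$ be the Grothendieck ring of complex vector bundles over $X$. The reduced group of a pointed space is denoted by $\widetilde{KU}$. Besides homotopy invariance, exactness and Bott periodicity, we use the following standard facts (see [3], and [5] for the last one).

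**(K1)** If closed sets $X_1,\dots,X_n$ cover $X$ and $a_i\in KU(X)$ vanishes on $X_i$, then $a_1\cdots a_n=0$. In particular, classes of rank zero are nilpotent.

**(K2)** If $\Lambda$ is a line bundle over $X$ with circle bundle $S(\Lambda)$, then the kernel of $KU(X)\to KU(S(\Lambda))$ is the ideal generated by $1-\Lambda$.

**(K3)** A $k$-sheeted covering $f:X'\to X$ has an additive direct image $f_*$, and $f_*f^*a=(k+\xi)a$, where $\xi=f_*1-k$ has rank zero.

**(K4)** If $T$ is the inverse limit of a sequence of compact spaces $P_j$, then $KU(T)$ is the direct limit of the rings $KU(P_j)$.

Let $W=S^{2q-1}\cup_3e^{2q}$ be the Moore space obtained by attaching a cell along a map of degree $3$. Let $c:W\to S^{2q}$ collapse the bottom sphere, and let $\beta$ generate $\widetilde{KU}(S^{2q})$. Then $\widetilde{KU}(W)\cong\mathbb Z/3$, with generator $\omega=c^*\beta$. The identity map of $W$ has stable order $3$ (see [2]). Hence $3\cdot\widetilde{KU}(X\wedge W)=0$ for every finite pointed complex $X$.

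The one deep result we need is the following theorem of Adams [1, Theorem 1.7].

**(K5)** For suitable positive integers $q$ and $l$ there is a map $\alpha:S^{2l}\wedge W\to W$ which induces an isomorphism on $\widetilde{KU}$.

We fix such $q$ and $l$. The pullbacks $\omega_1,\dots,\omega_n\in KU(W^n)$ of $\omega$ under the $n$ projections will be called the *coordinate classes* of $W^n$. They have rank zero and satisfy $3\omega_i=0$.

**Lemma 3.1:** *(a) For every $n$ we have $\omega_1\cdots\omega_n\neq0$ in $KU(W^n)$.*

*(b) There are arbitrarily large integers $L$ for which some map $h:W^L\to W$ satisfies $h^*\omega=\pm\,\omega_1\cdots\omega_L$.*

**Proof:** (a) Let $X$ be the $n$-fold smash power of $W$, $n\ge1$. Smashing the cofibre sequence $W\to S^{2q}\to S^{2q}$ with $X$ gives the exact sequence
$$\widetilde{KU}(X\wedge S^{2q})\xrightarrow{\ \pm3\ }\widetilde{KU}(X\wedge S^{2q})\longrightarrow\widetilde{KU}(X\wedge W).$$
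The first map is zero, so the second is injective. By Bott periodicity, $a\mapsto a\wedge\omega$ is therefore injective on $\widetilde{KU}(X)$. By induction all the external powers $\omega\wedge\dots\wedge\omega$ are nonzero. The quotient map from $W^n$ to the smash power is injective on $\widetilde{KU}$, and it pulls this class back to $\omega_1\cdots\omega_n$.

(b) Let $L-1$ be a positive multiple of $l$. A composite of suspensions of $\alpha$ gives a map
$$\alpha':S^{2q}\wedge\dots\wedge S^{2q}\wedge W\to W,$$
with $L-1$ spheres, which induces an isomorphism on $\widetilde{KU}$. The only generators of $\mathbb Z/3$ are $\pm1$, so $\alpha'^*\omega=\pm\,\beta\wedge\dots\wedge\beta\wedge\omega$. Let $h$ be the quotient map from $W^L$ to the smash power, followed by $c\wedge\dots\wedge c\wedge\mathrm{id}$ and then by $\alpha'$. ■

## 4. Maps of Bounded Exponent

**Definition 4.1:** A continuous map $f:X'\to X$ of compact Hausdorff spaces has *exponent at most $N$* if $a_1\cdots a_N=0$ whenever $a_i\in KU(X)$, $3a_i=0$ and $f^*a_i=0$ for all $i$.

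If two maps have exponents at most $N$ and $N'$, their composite has exponent at most $NN'$. To see this, divide $NN'$ given classes into groups and apply the definition twice. By (K1), the map onto $X$ from the disjoint union of $N$ closed sets covering $X$ has exponent at most $N$.

**Lemma 4.2:** *A $k$-sheeted covering $f:X'\to X$ of a compact Hausdorff space, $k\ge1$, has exponent at most $7^k$.*

**Proof:** Suppose first that $k$ is prime to $3$. If $3a=0$ and $f^*a=0$, then $ka=-\xi a$ by (K3). Since $\xi$ is nilpotent, $k^na=0$ for some $n$, and so $a=0$. In this case the exponent is at most $1$.

Suppose next that $f$ is a principal $\mathbb Z/3$-covering. Let $\Lambda$ be the associated line bundle. Then $\Lambda^3=1$, and hence
$$(1-\Lambda)^3=3(\Lambda^2-\Lambda).\tag{4.1}$$
The circle bundle $S(\Lambda)=X'\times_{\mathbb Z/3}S^1$ maps onto the circle $S^1/(\mathbb Z/3)$. The preimage of a proper closed arc $J$ is homeomorphic to $X'\times J$, and its projection to $X$ factors through $f$. Two such preimages cover $S(\Lambda)$.

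By (K1), the product of two classes killed by $f^*$ therefore vanishes on $S(\Lambda)$. By (K2) it is a multiple of $1-\Lambda$. By (4.1), a product of six such classes is a multiple of $3$. Multiplying it by a seventh class $a$ with $3a=0$ gives zero. So the exponent is at most $7$.

In general, let $\hat X\to X$ be the principal bundle of orderings of the fibres of $f$, with the symmetric group on $k$ letters as its group. It factors through $f$, so it suffices to bound its exponent. Let $S$ be a Sylow $3$-subgroup, of order $3^e$; here $e\le k$. The group $S$ has a subnormal series with quotients $\mathbb Z/3$. Hence $\hat X\to\hat X/S$ is a composite of $e$ principal $\mathbb Z/3$-coverings. The number of sheets of $\hat X/S\to X$ is prime to $3$. The two cases above give the bound $7^e$. ■

## 5. Clusters

The first lemma says that a bounded number of clusters can be followed continuously, after passing to a space which maps to the given one with bounded exponent. It is essential that the bounds do not depend on the dimension.

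**Lemma 5.1:** *Let $X$ be compact Hausdorff, let $(a_n)_{n\in\Gamma}$ be a finite family of points of a Euclidean space, and let $\varphi_n:X\to\mathbb R$ be continuous. Let $m\in\mathbb N$, and suppose that for every $z\in X$:*

*(i) $\varphi_n(z)\ge2$ for some $n$;*

*(ii) among the points $a_n$ with $\varphi_n(z)\ge1$, no more than $m$ can have all their mutual distances greater than $6$.*

*Then there are a compact space $X'$, a map $f:X'\to X$ of exponent at most $m^27^m$, and a continuous map $\psi$ from $X'$ to the Euclidean space, such that every $\psi(z')$ lies within $6\cdot5^m$ of some $a_n$ with $\varphi_n(f(z'))\ge1$.*

**Proof:** Fix numbers $2>u_0>u_1>\dots>u_m>1$ and put $D_i=6\cdot5^{m-i}$. For $0\le i<m$ and $1\le k\le m$, let $O_{i,k}$ be the set of those $z$ for which there are indices $n_1,\dots,n_k$, called *centres*, with the following properties:

- $\varphi_{n_1}(z),\dots,\varphi_{n_k}(z)>u_i$;
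- the points $a_{n_1},\dots,a_{n_k}$ have mutual distances greater than $D_i=5D_{i+1}$;
- every $a_n$ with $\varphi_n(z)\ge u_i$ lies within $D_{i+1}$ of one of these points.

Since $\Gamma$ is finite, the same centres serve for all points near $z$. So $O_{i,k}$ is open.

These sets cover $X$. Indeed, fix $z$, and let $k_i$ be the largest number of points $a_n$ with $\varphi_n(z)>u_i$ and mutual distances greater than $D_i$. Then
$$1\le k_0\le k_1\le\dots\le k_m\le m,$$
so $k_i=k_{i+1}=k$ for some $i<m$. A family which realizes $k_i$ is a family of centres, because a failure of the third property would give $k_{i+1}\ge k+1$.

For $z\in O_{i,k}$, the points $a_n$ with $\varphi_n(z)>u_i$ fall into $k$ groups, one around each centre. Two of them belong to the same group exactly when their distance is at most $2D_{i+1}$. Thus the groups do not depend on the choice of centres. Form the barycentre of each group with the weights $(\varphi_n(z)-u_i)^+$. It lies within $D_{i+1}$ of the corresponding centre, so the $k$ barycentres are distinct. As long as the centres are kept fixed, they depend continuously on $z$. Hence the pairs $(z,b)$, where $b$ is one of the barycentres at $z$, form a $k$-sheeted covering of $O_{i,k}$.

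Choose closed sets $Z_{i,k}\subset O_{i,k}$ which still cover $X$. Let $X'$ be the disjoint union of the coverings restricted to these $m^2$ sets, and put $f(z,b)=z$, $\psi(z,b)=b$. The bound on the exponent follows from Lemma 4.2 and the remarks after Definition 4.1. ■

The second lemma produces the hypotheses (i) and (ii) from a convex constraint. Let $E$ be a sequence space with an upper estimate, and let $d$ be a pseudometric on $\mathbb N$. Call a subset of $\mathbb N$ *small* if its $d$-diameter is at most $2$. Call $g\in E^*$ *admissible* if $g\ge0$ and $\|1_Ag\|\le1$ for every small $A$. Put
$$\Psi(x)=\sup\{g(|x|)\mid g\text{ admissible}\},\qquad B(n)=\{n'\mid d(n,n')\le2\}.$$
The function $\Psi$ is sublinear, lower semicontinuous, and increasing in $|x|$.

**Lemma 5.2:** *(a) We have $\Psi(x)\ge\|x\|$, with equality if $x$ is supported in a small set.*

*(b) Let $y\ge0$ be finitely supported, with $\|y\|\ge\theta>0$ and $\Psi(y)\le b$. Then some $n$ in the support of $y$ satisfies*
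$$\|1_{B(n)}y\|\ge\eta(\theta,b):=\frac{\theta}{2\,\nu(\theta/(2b))}.$$

*(c) If $y\ge0$ and $n_1,\dots,n_k$ have mutual distances greater than $6$, then $\sum_i\|1_{B(n_i)}y\|\le\Psi(y)$.*

**Proof:** (a) Positive functionals of norm one are admissible. If $x$ is supported in a small set $A$ and $g$ is admissible, then $g(|x|)=(1_Ag)(|x|)\le\|x\|$.

(b) Take $g\ge0$ with $\|g\|=1$ and $g(y)=\|y\|$, and put $\kappa=\theta/(2b)$. Choose a maximal family of disjoint small sets $A_i$ with $\|1_{A_i}g\|>\kappa$. By (1.1) it has at most $\nu(\kappa)$ members.

Let $g'$ be the part of $g$ outside their union. By maximality $g'/\kappa$ is admissible, so $g'(y)\le\kappa b=\theta/2$. Hence $\sum_i\|1_{A_i}y\|\ge\theta/2$, and one term is at least $\eta(\theta,b)$. The corresponding set $A_i$ contains an index $n$ of the support of $y$, and $A_i\subset B(n)$.

(c) Take $g_i\ge0$, supported in $B(n_i)$, with $\|g_i\|\le1$ and $g_i(y)=\|1_{B(n_i)}y\|$. A small set meets at most one of the sets $B(n_i)$. Hence $\sum g_i$ is admissible. ■

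## 6. A Family of Convex Sets without Large Selections

In this section the improving directions are the vectors $+e_n$. The signs will be reversed in Section 7.

**Theorem 6.1:** *Let $E$ be a sequence space with an upper estimate, and let $0<\varepsilon<1$. There are a compact metrizable space $T$, a dense sequence $(t_n)$ in $T$, and a continuous map $F:T\to\mathcal B(E)$ whose values lie in the positive part of the unit ball, such that:*

*(a) if $x\in F(t_n)$ and $0\le\lambda\le1-\|x\|$, then $x+\lambda e_n\in F(t_n)$;*

*(b) every continuous selection $s$ of $F$ satisfies $\|s(t)\|<\varepsilon$ for some $t\in T$.*

*Consequently, for every continuous selection $s$ there is an $n$ such that $\|s(t_n)\|<\varepsilon$ and $s(t_n)+\lambda e_n\in F(t_n)$ for all $\lambda\in[0,1-\varepsilon]$.*

**Proof:** The last assertion follows from (a) and (b), because the open set $\{t\mid\|s(t)\|<\varepsilon\}$ contains some $t_n$.

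*Step 1. The constants.* Put $w_0=4/\varepsilon$, $\theta_0=\varepsilon/2$ and $R_0=1$. For $j\ge1$ put
$$w_j=2^{-j},\quad b_j=2^j+1,\quad\theta_j=\tfrac12\,\eta(\theta_{j-1},b_j),\quad m_j=\lceil b_j/\theta_j\rceil,\quad R_j=6\cdot5^{m_j}+2 .$$
These numbers depend only on $\varepsilon$, $p$ and $C$. For $j\ge0$ use Lemma 3.1 (b) to choose an integer
$$L_j\ge\max\{j,\ m_{j+1}^2\,7^{m_{j+1}}\}\tag{6.1}$$
together with a map $h_j:W^{L_j}\to W$.

*Step 2. The parameter space.* Let $P_j=W^{L_0L_1\cdots L_j}$. For $j\ge1$ divide the factors of $P_j$ into blocks of length $L_j$, and let $\pi_j:P_j\to P_{j-1}$ apply $h_j$ to each block. Under $\pi_j^*$, each coordinate class of $P_{j-1}$ becomes, up to sign, the product of the $L_j$ coordinate classes in the corresponding block.

Let $T$ be the inverse limit of this sequence, and write $t^j\in P_j$ for the $j$-th component of $t\in T$. The product of all coordinate classes of $P_0$ pulls back, up to sign, to the product of all coordinate classes of $P_j$. By Lemma 3.1 (a) and (K4),
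$$\text{the product of the }L_0\text{ coordinate classes of }P_0\text{ has a nonzero pullback to }T.\tag{6.2}$$
In particular $T$ is nonempty. Fix a dense sequence $(t_n)$ in $T$.

Each $P_j$ is a finite complex, so it embeds in a Euclidean space as a neighbourhood retract. We fix the embeddings successively for $j=0,1,\dots$, dilating each so much that the following two conditions hold:

(E1) there is a retraction $r_j$ of the closed $(R_j+1)$-neighbourhood of $P_j$ onto $P_j$;

(E2) if $j\ge1$, $a\in P_j$ and $|v-a|\le R_j$, then $|\pi_jr_j(v)-\pi_j(a)|\le1$.

The second condition can be met because $\pi_jr_j$ is uniformly continuous and the embedding of $P_{j-1}$ has already been fixed.

*Step 3. The sets.* Let $\Psi_j$ and $B_j(n)$ be the objects of Lemma 5.2 for the pseudometric $d_j(n,n')=|t_n^j-t_{n'}^j|$. For $t\in T$ define the sequence $\chi_{j,t}$ by
$$\chi_{j,t}(n)=\min\{1,|t^j-t_n^j|\},$$
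and put
$$\Phi_t(x)=\sum_{j\ge0}w_j\,\Psi_j(\chi_{j,t}\,x),\qquad F(t)=\{x\in E\mid x\ge0,\ \|x\|\le1,\ \Phi_t(x)\le1\}.$$
The function $\Phi_t:E\to[0,\infty]$ is sublinear, lower semicontinuous, and increasing in $|x|$. Hence $F(t)\in\mathcal B(E)$, and $0\le y\le x\in F(t)$ implies $y\in F(t)$. Assertion (a) holds because $\chi_{j,t_n}(n)=0$ for all $j$.

The sequence $1-\chi_{j,t}$ is supported in a $d_j$-small set. So $\chi_{j,t'}-\chi_{j,t}$ is supported in the union of two such sets, and its modulus is at most $\min\{1,|t^j-t'^j|\}$. Lemma 5.2 (a) gives
$$\Phi_{t'}(x)\le\Phi_t(x)+\delta(t,t')\|x\|,\qquad\delta(t,t')=2\sum_jw_j\min\{1,|t^j-t'^j|\}.\tag{6.3}$$
Here $\delta$ is a metric which defines the topology of $T$. If $x\in F(t)$, then $x/(1+\delta(t,t'))\in F(t')$. Thus the Hausdorff distance between $F(t)$ and $F(t')$ is at most $\delta(t,t')$, and $F$ is continuous.

We record two estimates for $x\in F(t)$. Splitting $x=\chi_{j,t}x+(1-\chi_{j,t})x$ gives the first, and Lemma 5.2 (a) gives the second:
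$$\Psi_j(x)\le2^j+1=b_j\quad(j\ge1),\qquad\quad\|\chi_{0,t}\,x\|\le\varepsilon/4 .\tag{6.4}$$

*Step 4. Following a cluster through all scales.* Assume that (b) fails for a continuous selection. Its range is compact, so the basis projections converge uniformly on it. Truncating it, we obtain a continuous selection $s$ of $F$ and a finite set $\Gamma\subset\mathbb N$ such that every $s(t)$ is supported in $\Gamma$ and has norm at least $3\varepsilon/4$.

We claim that for every $j\ge0$ there are a compact space $X_j$, a continuous map $\tau_j:X_j\to T$, and a continuous map $\psi_j$ from $X_j$ to the Euclidean space containing $P_j$, with the following properties.

$(\mathrm A_j)$ For every $z\in X_j$, the part of $s(\tau_j(z))$ carried by the indices $n$ with $|t_n^j-\psi_j(z)|\le R_j$ has norm at least $\theta_j$.

$(\mathrm B_j)$ Some product of $L_j$ coordinate classes of $P_j$ has a nonzero pullback under $r_j\psi_j$.

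By $(\mathrm A_j)$ the values of $\psi_j$ lie within $R_j$ of $P_j$, so $r_j\psi_j$ is defined.

For $j=0$ take $X_0=T$, $\tau_0=\mathrm{id}$ and $\psi_0(t)=t^0$. By (6.4), the part of $s(t)$ carried by the indices with $|t_n^0-t^0|>1$ has norm at most $\varepsilon/4$. This gives $(\mathrm A_0)$, and $(\mathrm B_0)$ is (6.2).

Let $j\ge1$, and suppose that the claim holds for $j-1$. For $z\in X_{j-1}$ define $y(z)$ by multiplying the $n$-th coordinate of $s(\tau_{j-1}(z))$ by
$$\min\big\{1,\ \big(R_{j-1}+1-|t_n^{j-1}-\psi_{j-1}(z)|\big)^+\big\}.$$
Then $y$ is continuous and $0\le y(z)\le s(\tau_{j-1}(z))$. By $(\mathrm A_{j-1})$ and (6.4),
$$\|y(z)\|\ge\theta_{j-1},\qquad\Psi_j(y(z))\le b_j .$$

For $n\in\Gamma$ put
$$a_n=t_n^j,\qquad\varphi_n(z)=\|1_{B_j(n)}\,y(z)\|/\theta_j .$$
Parts (b) and (c) of Lemma 5.2 give the hypotheses (i) and (ii) of Lemma 5.1, with $m=m_j$. We obtain a compact space $X_j$, a map $f:X_j\to X_{j-1}$ and a map $\psi_j$. By (6.1), $f$ has exponent at most $L_{j-1}$. Put $\tau_j=\tau_{j-1}f$.

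Let $z'\in X_j$ and $z=f(z')$. The point $\psi_j(z')$ lies within $R_j-2$ of some $a_n$ with $\varphi_n(z)\ge1$. Therefore the part of $y(z)$ carried by the indices $n'$ with $|t_{n'}^j-\psi_j(z')|\le R_j$ has norm at least $\theta_j$. This proves $(\mathrm A_j)$.

It also shows that the support of $y(z)$ contains such an index $n'$. By (E2) and the definition of $y$,
$$|\pi_jr_j\psi_j(z')-t_{n'}^{j-1}|\le1,\qquad|\psi_{j-1}(z)-t_{n'}^{j-1}|\le R_{j-1}+1 .$$
So the segment from $\pi_jr_j\psi_j(z')$ to $\psi_{j-1}f(z')$ lies in the domain of $r_{j-1}$. Applying $r_{j-1}$ to the linear homotopy, we get
$$\pi_j\,r_j\,\psi_j\ \simeq\ r_{j-1}\,\psi_{j-1}\,f\quad\text{as maps }X_j\to P_{j-1}.\tag{6.5}$$

By $(\mathrm B_{j-1})$, some $L_{j-1}$ classes of the form $(r_{j-1}\psi_{j-1})^*\omega_i$ have a nonzero product. Each of them is annihilated by $3$, and $f$ has exponent at most $L_{j-1}$. Hence one of them is not killed by $f^*$. For this $\omega_i$, relation (6.5) gives
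$$(r_j\psi_j)^*(\pi_j^*\omega_i)\ne0 .$$
Up to sign, $\pi_j^*\omega_i$ is a product of $L_j$ coordinate classes of $P_j$. This proves $(\mathrm B_j)$, and with it the claim.

*Step 5. The contradiction.* Take $j\ge|\Gamma|$. By $(\mathrm A_j)$, the closed sets
$$Z_n=\{z\in X_j\mid|\psi_j(z)-t_n^j|\le R_j\},\qquad n\in\Gamma,$$
cover $X_j$. On $Z_n$ the map $\psi_j$ takes its values in a ball contained in the domain of $r_j$, so $r_j\psi_j$ is homotopic there to a constant. Coordinate classes have rank zero, so their pullbacks vanish on every $Z_n$. By (K1), any product of at least $|\Gamma|$ of these pullbacks is zero. Since $L_j\ge j\ge|\Gamma|$, this contradicts $(\mathrm B_j)$. ■

**Remarks 6.2:** (a) Within the positive part of the unit ball no improvement has norm greater than $1$. The theorem thus says that on the closed convex subsets of this set, the worst case inefficiency of every continuous rule equals that of the rule which ignores efficiency altogether.

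(b) No finite-dimensional part of $T$ shows the obstruction. Let $Z\subset T$ be compact with $\dim Z\le d$. Take a finite partition of unity $(\phi_i)$ on $Z$ with at most $d+1$ nonzero terms at each point, and indices $n_i$ such that $\delta(t,t_{n_i})\le1/(d+1)$ wherever $\phi_i(t)>0$. Let $x(t)$ be the normalization of $\sum\phi_i(t)e_{n_i}$. It has at most $d+1$ nonzero coordinates, each at most $1$. Since $\Phi_t(e_n)\le\delta(t,t_n)$ by (6.3), we have $x(t)\in F(t)$. So $F$ has a continuous selection of norm one over $Z$. In $\ell_p$ its values cannot be improved at all.

(c) The reduced Čech cohomology of $T$ with coefficients in any field is zero. Indeed, each $h_j$ factors through a suspension of $W$ which has no cells in dimensions $2q-1$ and $2q$. By the Künneth formula the maps $\pi_j$ are then zero on reduced cohomology. This is why we use K-theory.

## 7. Continuous Choice for a Fixed $H$

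We say that a basic sequence *has an upper estimate* if the inequality of Definition 1.1 holds for vectors which are disjointly supported with respect to it.

**Proposition 7.1:** *Let $Y$ be any Banach space. Suppose that $H+K$ contains a bounded unconditional basic sequence $(k_n)$ with an upper estimate. Then some compact family in $\mathcal B(Y)$ has no continuous $H$-efficient choice function.*

**Proof:** Put $e_n=k_n/\|k_n\|$ and $b=\sup\|k_n\|$. Let $E$ be the closed span of the $e_n$, with the equivalent norm $\sup_\pm\|\sum\pm x_ne_n\|$. This is a sequence space with an upper estimate. Apply Theorem 6.1 with $\varepsilon=1/2$, and put $M(t)=-2b\,F(t)$. These sets form a compact family in $\mathcal B(Y)$.

If $\sigma$ is a continuous choice function on this family, then $s(t)=-\sigma(M(t))/(2b)$ is a continuous selection of $F$. Take the index $n$ given by the theorem, and $\lambda=\|k_n\|/(2b)\le1/2$. We obtain $\sigma(M(t_n))-k_n\in M(t_n)$. So $\sigma(M(t_n))$ is not $H$-efficient. ■

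To obtain equivalences we impose the following condition on the space.

**(U)** $Y$ is a closed subspace of a uniformly convex Banach space with an unconditional basis.

It holds for separable Hilbert spaces and for all closed subspaces of $\ell_p$ and $L_p[0,1]$, $1<p<\infty$ (see [9]).

**Lemma 7.2:** *Under (U), every weakly null sequence in $Y$ which is bounded away from $0$ has an unconditional basic subsequence with an upper estimate.*

**Proof:** By the selection principle of Bessaga and Pełczyński [9, Vol. I, Proposition 1.a.12], some subsequence is equivalent to a block basis of the unconditional basis. It is therefore unconditional. A uniformly convex space has Rademacher type $p$ for some $p>1$ (see [16]). For vectors $x_i$ which are disjointly supported with respect to the subsequence, $\|\sum x_i\|$ is at most a fixed multiple of the average of $\|\sum\pm x_i\|$ over all signs. The type inequality then gives the upper estimate. ■

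**Lemma 7.3:** *Let $Y$ be reflexive, and let $G\subset K$ be a bounded set containing no weakly null sequence. Then some $f\in K^*$ satisfies $f\ge1$ on $G$.*

**Proof:** The weak closure of $G$ is a weakly compact subset of $K$. By the Eberlein–Šmulian theorem each of its points is the weak limit of a sequence in $G$, so it does not contain $0$. It is therefore covered by the weakly open sets $\{f>1\}$, $f\in K^*$. Take a finite subcover and add the corresponding functionals. ■

**Theorem 7.4:** *Let $Y$ satisfy (U), and let $H\subset K$ be a nonempty set such that $0$ is not in the closure of $H+K$. Then the following assertions are equivalent:*

*(a) Some $f\in K^*$ has a positive infimum on every bounded subset of $H+K$;*

*(b) There is a continuous $H$-efficient choice function on $\mathcal B(Y)$;*

*(c) Every compact family in $\mathcal B(Y)$ has a continuous $H$-efficient choice function;*

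*(d) The set $H+K$ contains no weakly null sequence.*

**Proof:** (a) $\Rightarrow$ (b) is Proposition 2.1, and (b) $\Rightarrow$ (c) is clear.

(c) $\Rightarrow$ (d): A weakly null sequence in $H+K$ would be bounded, and bounded away from $0$. Lemma 7.2 and Proposition 7.1 would then contradict (c).

(d) $\Rightarrow$ (a): By Lemma 7.3, for each $n\in\mathbb N$ some $f_n\in K^*$ is at least $1$ on the elements of $H+K$ of norm at most $n$. Take $f=\sum_n2^{-n}f_n/(1+\|f_n\|)$. ■

**Remark 7.5:** If $K$ is normal, the assumption on $H$ means that $Y\setminus H$ is a neighbourhood of $0$. This is the assumption under which existence is studied in [14, Sections 8 and 12].

## 8. Efficient Points and Bounded Bases

**Theorem 8.1:** *Let $Y$ satisfy (U). Then the following assertions are equivalent:*

*(a) The cone $K$ has a bounded base;*

*(b) There is a continuous efficient choice function on $\mathcal B(Y)$;*

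*(c) For some $\varepsilon>0$, every compact family in $\mathcal B(Y)$ has a continuous $H_\varepsilon$-efficient choice function.*

**Proof:** (a) $\Rightarrow$ (b) is Proposition 2.2, and (b) $\Rightarrow$ (c) is clear.

(c) $\Rightarrow$ (a): The set $G=\{k\in K\mid\|k\|=\varepsilon\}$ is contained in $H_\varepsilon$. By Lemma 7.2 and Proposition 7.1 it contains no weakly null sequence. Lemma 7.3 gives $f\in K^*$ with $f\ge1$ on $G$. Then $\varepsilon f(k)\ge\|k\|$ on $K$. ■

**Examples 8.2:** (a) The usual cones of $\ell_p$ and $L_p[0,1]$, $1<p<\infty$, contain a sequence equivalent to the unit vector basis of $\ell_p$. By Proposition 7.1, for no $\varepsilon>0$ is there a continuous $H_\varepsilon$-efficient choice function on the bounded closed convex sets of these spaces. The same holds in $c_0$, $C[0,1]$ and $\ell_\infty$, whose usual cones contain a copy of the unit vector basis of $c_0$.

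(b) The failure also occurs for lower bounded sets and regular cones, which is the setting of [14]. In the separable Hilbert space $\mathbb R\oplus\ell_2$ let
$$K=\{(a,y)\mid\|y^-\|\le a\},$$
where $y^-$ is the negative part of $y$. If $(a,y)$ and $(b,z)$ lie in $K$, then $y^+\le(y+z)^++z^-$, whence $\|y\|\le a+b+\|y+z\|$. So $K$ is normal, and therefore regular [12]. By [14, Theorem 9.4], every nonempty closed lower bounded set has efficient points.

On the other hand, $K$ contains the vectors $(0,e_n)$, so Proposition 7.1 applies to each $H_\varepsilon$. Since $(1,0)$ is an interior point of $K$, the sets of the resulting compact family lie in one order interval. Thus regularity, which gives existence, does not give a continuous choice of even $H_\varepsilon$-efficient points from the closed convex subsets of an order interval.

**Remarks 8.3:** (a) If $K$ has interior points, every bounded set is order bounded. For such cones Theorems 7.4 and 8.1 therefore also settle the problem for bounded closed convex sets having a lower bound. Without interior points a common lower bound can help. On the members of $\mathcal B(\ell_p)$ contained in the usual cone, $1<p<\infty$, the point of least norm is a continuous efficient choice.

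(b) Condition (U) is used to get from a weakly null sequence to an unconditional one with an upper estimate. We have not determined whether the equivalences hold in all uniformly convex spaces, or in all reflexive ones.
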